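# Young's axiomatization on regression games: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** In a regression game each player is a finite group of regressors, and the value of a coalition is the variance it explains. Pintér (2011) showed that on this class Pareto optimality, equal treatment and strong monotonicity characterize the Shapley value. We give a short, self-contained proof, in which strong monotonicity can be weakened to marginality. It adapts Young's induction and uses a single fact about regression: adding a positive multiple of a dual unanimity game to a regression game gives a regression game. By a separate argument we determine exactly which games are regression games, and so recover Pintér's description of the class.

**Keywords** TU game · Shapley value · Marginality · Dual unanimity game · Linear regression model

## 1 Introduction

Suppose that several groups of regressors jointly explain part of the variance of a random variable. How much of the fit should each group be credited with? Pintér (2011) models this question by a transferable utility (TU) game, called a regression game. The players are the groups, some of which may be single variables, and each coalition is worth the variance it explains by least squares.

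The main theorem of that paper (its Theorem 2) says that the axioms of Young (1985) determine the Shapley value (Shapley, 1953) even if they are imposed on regression games only. The axioms ask that the whole fit be distributed, that interchangeable players get equal shares, and that a player's share not fall when all of its marginal contributions weakly rise. The difficulty is that a uniqueness proof compares the given game with other games, and each of these must come from a regression model.

Pintér's proof has three stages. First, two algorithms and a limiting construction are used to show that every interior point of the class of monotone games is a regression game. Next, the axiomatization is obtained on this interior from the theory of $M$-closed classes, developed in a separate paper (Pintér, 2015). Finally, strong monotonicity and the continuity of the Shapley value extend the result to the boundary. We know of no other proof of the theorem.

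*Our main result* is a proof that needs none of the three stages. Add a new, uncorrelated variable to the explained variable, and give it to the members of a coalition $T$ as a regressor. This adds a positive multiple of the dual unanimity game of $T$ to the game (Lemma 1). Hence, in the basis of dual unanimity games, any coefficient can be raised without leaving the class. Raising all coefficients to a common level gives a symmetric game, and one induction on the number of coefficients below that level proves the theorem. Since no limit is taken, strong monotonicity can be replaced by the weaker axiom of marginality (Theorem 2).

*Our second result* is that the regression games are exactly the monotone games with the following property: if each of two sets of players adds nothing to a coalition, then their union adds nothing to it (Theorem 1). The description of the class in Pintér (2011) follows in a few lines. The proof of Theorem 2 does not use this result.

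Our arguments have the following sources. The induction on coefficients is due to Young (1985). So is the device of starting it from a symmetric game, which he uses with the ordinary unanimity games to treat superadditive games. Pintér (2011) shows that the regression games form a convex cone containing the dual unanimity games. This implies Lemma 1, and our direct proof of the lemma is a special case of his orthogonal sum construction. What we add is the observation that, after a change of basis, this fact alone suffices for Young's argument.

In the proof of Theorem 1, regressors are assigned to players in the pattern of the secret sharing scheme of Ito et al. (1987). A related realization result is that of Cover and Van Campenhout (1977), who show that Gaussian classification problems can rank the subsets of measurements in any order compatible with inclusion.

Young's axioms are studied on other restricted classes by Neyman (1989), Khmelnitskaya (2003) and Pintér (2015). For the statistical use of the Shapley decomposition see Chevan and Sutherland (1991), Lipovetsky and Conklin (2001), Grömping (2007), and Huettner and Sunder (2012).

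Section 2 deals with the class of regression games and Section 3 with the axiomatization. A reader interested only in the latter can go from Lemma 1 directly to Section 3.

## 2 Regression games

Notation: $N$ is a non-empty finite set of players, $\subset$ denotes proper inclusion, $\operatorname{Lin}$ the linear span and $\operatorname{Int}$ the interior. A *game* is a real function $v$ on the subsets of $N$ with $v(\emptyset)=0$. The games form a vector space $\mathcal G^N$ of dimension $2^{|N|}-1$. A game is *monotone* if $S\subseteq T$ implies $v(S)\le v(T)$, and $\mathrm{Mon}^N$ is the class of monotone games.

For non-empty $T\subseteq N$, the *unanimity game* $u_T$ and the *dual unanimity game* $\bar u_T$ are

$$
u_T(S)=\begin{cases}1,&\text{if } T\subseteq S\\ 0&\text{otherwise,}\end{cases}
\qquad
\bar u_T(S)=\begin{cases}1,&\text{if } T\cap S\ne\emptyset\\ 0&\text{otherwise.}\end{cases}
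$$

Only covariances matter, so we work in the Hilbert space $H$ of centered random variables with finite variance, where $\langle x,y\rangle=\operatorname{cov}(x,y)$. As in Pintér (2011), $H$ is infinite dimensional.

**Definition 1** A *regression model* consists of an explained variable $\eta\in H$ and finite dimensional subspaces $V_i\subseteq H$, $i\in N$. Let $V_S=\sum_{i\in S}V_i$, with $V_\emptyset=\{0\}$, and let $P_S$ be the orthogonal projection onto $V_S$. The model generates the game

$$
v(S)=\operatorname{var}(\eta)-\min_{x\in V_S}\operatorname{var}(\eta-x)=\|P_S\eta\|^2,\qquad S\subseteq N. \tag{1}
$$

The games of this form are the *regression games*, and their class is denoted by $\mathcal G_R^N$.

This is the class of Definition 4 in Pintér (2011), where the players are the blocks of a partition of a finite set of regressors. Given such a partition, let $V_i$ be the span of block $i$. Conversely, given the subspaces, take a basis of each as a block, rescaling vectors to make the blocks disjoint. A player with $V_i=\{0\}$ gets one new variable uncorrelated with all the others, which does not affect (1). As in Pintér's paper, a player may hold several regressors. We make no claim about the subclass in which every player holds exactly one.

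The following lemma is the only property of regression games that the axiomatization needs.

**Lemma 1** *If $v\in\mathcal G_R^N$, $\emptyset\ne T\subseteq N$ and $c>0$, then $v+c\,\bar u_T\in\mathcal G_R^N$.*

*Proof* Take a model generating $v$, and a variable $\zeta$ of variance $c$ orthogonal to $\eta$ and to $V_N$. Replace $\eta$ by $\eta+\zeta$, and for each $i\in T$ replace $V_i$ by $V_i+\operatorname{Lin}(\{\zeta\})$. The projection of $\eta+\zeta$ onto the new subspace of a coalition $S$ is $P_S\eta+\zeta$ if $S$ meets $T$, and $P_S\eta$ otherwise. Its squared norm is $v(S)+c\,\bar u_T(S)$. ∎

We now determine the class exactly.

**Theorem 1** *A game $v\in\mathcal G^N$ is a regression game if and only if it is monotone and, for all $S,T,U\subseteq N$ with $S\subseteq T\cap U$,*

$$
v(T)=v(U)=v(S)\quad\Longrightarrow\quad v(T\cup U)=v(S). \tag{2}
$$

To build a model for a given game, we choose the residuals first and the regressors afterwards. The next lemma supplies the residuals.

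**Lemma 2** *Let $(t_F)_{F\in\mathcal F}$ be a finite family of positive numbers. There are linearly independent $r_F\in H$, $F\in\mathcal F$, such that $\langle r_F,r_G\rangle=t_F$ whenever $F=G$ or $t_F<t_G$.*

*Proof* Let $L$ be the set of distinct numbers in the family. The matrix $(\min\{s,t\})_{s,t\in L}$ is positive definite, because it is the Gram matrix in $L^2(\mathbb R)$ of the linearly independent indicator functions of the intervals $[0,t]$, $t\in L$. It remains positive definite when a small enough $\varepsilon>0$ is subtracted from each diagonal entry. Let $y_t\in H$, $t\in L$, have the resulting matrix as their covariance matrix. Let $z_F$, $F\in\mathcal F$, be orthonormal and orthogonal to every $y_t$. Then the variables $r_F=y_{t_F}+\sqrt\varepsilon\,z_F$ have the required inner products, and their $z$-components make them linearly independent. ∎

*Proof (of Theorem 1)* *Only if.* For $S\subseteq T$ we have $v(T)-v(S)=\|P_T\eta-P_S\eta\|^2$, so $v$ is monotone. Under the hypothesis of (2), the same identity gives $P_T\eta=P_U\eta=P_S\eta$. Thus $\eta-P_S\eta$ is orthogonal to $V_T+V_U=V_{T\cup U}$. Since $P_S\eta\in V_{T\cup U}$, we get $P_{T\cup U}\eta=P_S\eta$, which proves (2).

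*If.* Let $\mathcal F$ be the family of coalitions $F$ such that $v(T)>v(F)$ for all $T\supset F$. For $S\subseteq N$, let $S^*$ be the union of all $T\supseteq S$ with $v(T)=v(S)$. By (2) we have $v(S^*)=v(S)$, and then $S^*\in\mathcal F$ by monotonicity. If $S\subseteq F\in\mathcal F$, then either $v(F)>v(S^*)$ or $F=S^*$. Indeed, $v(F)=v(S)$ gives $F\subseteq S^*$, and $F\in\mathcal F$ excludes proper inclusion.

Apply Lemma 2 to the numbers $t_F=1+v(N)-v(F)$. By the alternative just shown,

$$
\langle r_F,r_{S^*}\rangle=t_F\qquad\text{whenever } S\subseteq F\in\mathcal F. \tag{3}
$$

Let $(\xi_F)_{F\in\mathcal F}$ be the basis of $E=\operatorname{Lin}(\{r_F: F\in\mathcal F\})$ dual to $(r_F)_{F\in\mathcal F}$. That is, $\langle r_G,\xi_F\rangle$ is $1$ if $F=G$ and $0$ otherwise, so that $x=\sum_F\langle r_F,x\rangle\,\xi_F$ for every $x\in E$. Put

$$
\eta=r_{\emptyset^*},\qquad V_i=\operatorname{Lin}(\{\xi_F: i\notin F\}).
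$$

Then $V_S=\operatorname{Lin}(\{\xi_F: S\not\subseteq F\})$.

Fix $S\subseteq N$. By (3), applied to $\emptyset$ and to $S$, we have $\langle r_F,\eta-r_{S^*}\rangle=0$ for all $F\in\mathcal F$ containing $S$. Hence $\eta-r_{S^*}\in V_S$. Moreover, $r_{S^*}$ is orthogonal to $V_S$, since $S\not\subseteq F$ implies $F\ne S^*$. Therefore $r_{S^*}$ is the least squares residual of $\eta$ on $V_S$, and $S$ explains the variance

$$
\|\eta\|^2-\|r_{S^*}\|^2=t_{\emptyset^*}-t_{S^*}=v(S^*)-v(\emptyset^*)=v(S). \qquad ∎
$$

Theorem 1 yields Corollary 2 of Pintér (2011). Recall that $v$ is *superadditive* if $v(S\cup T)\ge v(S)+v(T)$ for all disjoint $S$ and $T$, *subadditive* if the reverse inequalities hold, and *essential* if $v(N)>\sum_{i\in N}v(\{i\})$.

**Corollary 1** *The class $\mathcal G_R^N$ is a convex cone. If $|N|\ge2$, then*

1. *$\operatorname{Int}(\mathrm{Mon}^N)\subset\mathcal G_R^N\subset\mathrm{Mon}^N$;*
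2. *$\mathcal G_R^N$ is neither open nor closed;*
3. *$\mathcal G_R^N$ is contained in none of the classes of superadditive, subadditive and essential games.*

*Proof* A positive combination of two monotone games takes the same value at two nested coalitions only if both games do. Hence positive combinations preserve the conditions of Theorem 1.

An interior point of $\mathrm{Mon}^N$ is strictly monotone, because if $S\subset T$ and $v(S)=v(T)$, then any decrease of $v(T)$ destroys monotonicity. Strictly monotone games satisfy (2), since its hypothesis forces $T=U=S$. The zero game is a regression game outside $\operatorname{Int}(\mathrm{Mon}^N)$. The monotone game $u_N$ violates (2) for $S=\emptyset$, $T=\{i\}$ and $U=N\setminus\{i\}$. This proves point 1 and shows that the class is not open.

For $\varepsilon>0$ the game $S\mapsto u_N(S)+\varepsilon|S|$ is strictly monotone, hence a regression game. These games are not subadditive. They converge to $u_N$ as $\varepsilon\to0$, so the class is not closed. Finally, $\bar u_N$ is a regression game by Lemma 1, and it is neither superadditive nor essential. ∎

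*Remark 1* Pintér (2011, Lemma 4) reaches point 1 through the statement that $\mathrm{Mon}^N$ is the cone spanned by the monotone $0$–$1$ games whose minimal winning coalitions all have the same size. For $|N|\ge3$ further generators are needed. In any positive combination of such games equal to $g=\max\{u_{\{1\}},u_{\{2,3\}}\}$, each of them must be $0$ where $g=0$ and $1$ where $g=1$. So each equals $g$, whose minimal winning coalitions have different sizes. Corollary 1 shows that the conclusion drawn from that lemma is nevertheless correct.

## 3 The Shapley value

For $v\in\mathcal G^N$ and $i\in N$, write $v_i'(S)=v(S\cup\{i\})-v(S)$, $S\subseteq N$. Players $i$ and $j$ are *equivalent* in $v$ if $v_i'(S)=v_j'(S)$ for all $S\subseteq N\setminus\{i,j\}$. A *solution* on $A\subseteq\mathcal G^N$ is a map $\psi:A\to\mathbb R^N$.

**Definition 2** The *Shapley solution* $\phi$ is given by

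$$
\phi_i(v)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(|N|-|S|-1)!}{|N|!}\,v_i'(S).
$$

Equivalently, $\phi_i(v)$ is the average, over all orderings of $N$, of the marginal contribution of $i$ to the set of its predecessors.

**Definition 3** A solution $\psi$ on $A$ satisfies the axiom named below if the corresponding condition holds for all $v,w\in A$ and $i,j\in N$:

- *Pareto optimality (PO):* $\sum_{k\in N}\psi_k(v)=v(N)$;
- *equal treatment property (ETP):* if $i$ and $j$ are equivalent in $v$, then $\psi_i(v)=\psi_j(v)$;
- *strong monotonicity (SM):* if $v_i'\le w_i'$, then $\psi_i(v)\le\psi_i(w)$;
- *marginality (M):* if $v_i'=w_i'$, then $\psi_i(v)=\psi_i(w)$.

The equivalence of (a) and (c) below is Theorem 2 of Pintér (2011).

**Theorem 2** *For a solution $\psi$ on $\mathcal G_R^N$ the following are equivalent:*

*(a) $\psi$ satisfies PO, ETP and SM;*

*(b) $\psi$ satisfies PO, ETP and M;*

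*(c) $\psi=\phi$ on $\mathcal G_R^N$.*

Besides Lemma 1, the proof uses the standard fact that the dual unanimity games form a basis. From now on $T$ ranges over the non-empty subsets of $N$.

**Lemma 3** *Every $v\in\mathcal G^N$ has a unique expansion $v=\sum_T c_T\,\bar u_T$.*

*Proof* Define the numbers $c_T$ recursively, in order of increasing $|T|$, by the equations $\sum_{T\subseteq R}c_T=v(N)-v(N\setminus R)$, $R\subseteq N$. Subtracting the equation for $R=N\setminus S$ from that for $R=N$ gives $\sum_{T\cap S\ne\emptyset}c_T=v(S)$. So the $2^{|N|}-1$ games $\bar u_T$ span $\mathcal G^N$, and hence form a basis. ∎

We call the numbers $c_T$ the *coefficients* of $v$.

*Proof (of Theorem 2)* (c) ⇒ (a). In each ordering the marginal contributions add up to $v(N)$, which gives PO. Interchanging two equivalent players leaves $v$ unchanged, which gives ETP. The weights in Definition 2 are positive, which gives SM.

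(a) ⇒ (b). Apply SM in both directions.

(b) ⇒ (c). Let $\delta=\psi-\phi$. Then $\delta$ satisfies ETP and M, and by PO its components always sum to zero. Suppose that $\delta$ is non-zero at some regression game, and let $C$ be the largest coefficient of that game. Among the regression games at which $\delta$ is non-zero and whose coefficients are all at most $C$, choose one, $v=\sum_Tc_T\bar u_T$, with the fewest coefficients below $C$. Put

$$
D=\{i\in N:\delta_i(v)\ne0\}\ne\emptyset .
$$

Let $T$ be a coalition with $c_T<C$. By Lemma 1, $w=v+(C-c_T)\bar u_T$ is a regression game. Its coefficients are at most $C$ and fewer of them are below $C$, so $\delta(w)=0$. For $i\notin T$ we have $w_i'=v_i'$, and M gives $\delta_i(v)=\delta_i(w)=0$. Thus $c_T<C$ implies $T\supseteq D$, and consequently

$$
v=C\sum_T\bar u_T-\sum_{T\supseteq D}(C-c_T)\,\bar u_T .
$$

Any two members of $D$ are equivalent in the symmetric game $\sum_T\bar u_T$, and also in each $\bar u_T$ with $T\supseteq D$. So they are equivalent in $v$. By ETP, $\delta_i(v)$ has a common value $d\ne0$ for all $i\in D$. Then $0=\sum_{i\in N}\delta_i(v)=|D|\,d$, a contradiction. ∎

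Pintér (2011) notes that Young's own proof does not apply to regression games. The next example shows why we change the basis, and why we raise coefficients instead of deleting them.

*Example 1* Let $N=\{1,2\}$. Raising a coefficient in the ordinary unanimity basis can lead out of the class: the zero game is a regression game, while $u_N$ is not. Deleting a term in the dual basis can do so too. The game $2\bar u_{\{1\}}+2\bar u_{\{2\}}-\bar u_N$ has the values $1,1,3$ at $\{1\},\{2\},N$, so it is a regression game by Theorem 1. Without its first term it has the value $-1$ at $\{1\}$, so it is no longer one.

In summary, regression enters the proof of Theorem 2 only through Lemma 1. The same proof therefore shows that PO, ETP and M characterize the Shapley value on every class of games with player set $N$ that is closed under adding positive multiples of dual unanimity games.
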